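# Three Neurons per Weight Function: Universal Functional Perceptrons with Weight Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional neuron integrates its input against a weight function, which can itself be computed by a numerical network. Existing universal approximation results let this weight network grow with the required precision. We show that it does not have to grow. For bounded curves, one hidden layer functional perceptrons remain universal when each weight function is computed by three tanh neurons, even if their parameters are confined to an arbitrarily small ball or drawn at random. For functions of $u$ variables, $u+2$ neurons are sufficient and $u+1$ are necessary. With $8u+3$ neurons, the result holds in every $L^p$ space and for many common activation functions. By contrast, no semialgebraic weight model is universal. In particular, ReLU weight networks of any fixed size fail, even on smooth inputs.

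## 1 Introduction

Rossi and Conan-Guez (2005) extended multi-layer perceptrons to data in which each individual is described by a function $g$. With one hidden layer, their model computes

$$
H(g)=\sum_{l=1}^k a_l\,T\Big(b_l+\int F(w_l,x)\,g(x)\,d\mu(x)\Big). \tag{1}
$$

The weight functions $F(w_l,\cdot)$ come from a parametric model, for instance a numerical perceptron, which we call the *weight network*. Yao et al. (2021) later built a deep learning method on such networks within networks.

The two main results of Rossi and Conan-Guez treat $F$ differently. Consistency is proved for a fixed $F$ with parameters in a compact set. Universal approximation is proved for a dense set of weight functions, obtained by letting the weight network grow. Other universality theorems make comparable assumptions. The admissible linear forms make up a vector space in Stinchcombe (1999) and are closed under addition in Cuchiero et al. (2023), while Yao et al. (2021) give the weight networks as much capacity as needed. Dense families of fixed size exist for specially chosen activation functions (Maiorov and Pinkus, 1999; Yarotsky, 2021; Cheng et al., 2026), but not for tanh, ReLU or softplus (Yarotsky, 2021, Theorem 5).

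In this paper we ask whether model (1) can be universal when an ordinary weight network is fixed once and for all, so that only $k$ grows. To our knowledge, the question has not been studied. There is a reason to expect a negative answer. In $\mathbb R^n$, ridge functions with directions in a given set span a dense subspace if and only if no nonzero homogeneous polynomial vanishes on that set (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). Here, a family with finitely many parameters would have to escape polynomial constraints in infinitely many variables.

We show that this expectation is correct for ReLU and wrong for tanh. The positive result comes from analytic continuation. A constraint satisfied by a tanh network persists when its parameters become complex, and complex tanh networks of fixed size can imitate point masses with arbitrary phases on arbitrarily fine grids.

Section 2 defines the model. Section 3 gives the universality results and section 4 the negative ones. All proofs are collected in section 6.

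## 2 Functional perceptrons with a fixed weight model

### 2.1 Inputs

We assume throughout (hypothesis $H_1$):

1. $Z$ is a compact subset of $\mathbb R^u$;
2. $d\mu=\rho\,dx$, where $\rho\ge0$ is integrable and vanishes outside $Z$;
3. $T:\mathbb R\to\mathbb R$ is continuous and is not a polynomial.

We write $\langle f,g\rangle=\int fg\,d\mu$. When $\mu$ has support $Z$, the space $C(Z,\mathbb R)$ embeds isometrically in $L^\infty(\mu)$, so results on $L^\infty(\mu)$ cover continuous inputs.

### 2.2 Weight networks

A *$\sigma$-network of type $(n_1,\dots,n_L)$* has $u$ inputs, $L$ fully connected hidden layers of sizes $n_1,\dots,n_L$ with biases and activation $\sigma$, and an affine output. We denote it by $F(w,x)$, with $w\in\mathbb R^v$. For instance, type $(u+1,1)$ is

$$
F(w,x)=A\,\sigma\Big(c+\sum_{j=0}^u c_j\,\sigma(a_j\cdot x+b_j)\Big)+B. \tag{2}
$$

For curves ($u=1$), this network has three neurons and nine parameters.

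We will use activation functions with an exponential tail (hypothesis $H_2$): $\sigma$ is continuous, and there are real sequences such that

$$
A_n\,\sigma(a_nz+b_n)+B_n\longrightarrow e^z
$$

uniformly on compact subsets of $\mathbb R$. The following sequences show that $H_2$ holds for many common choices.

| Activation | Sequence converging to $e^z$ |
|---|---|
| tanh | $e^{2n}(1+\sigma(z/2-n))/2$ |
| logistic, softplus | $e^n\sigma(z-n)$ |
| ELU | $e^n(1+\sigma(z-n))$ |
| SiLU | $\sigma(z-n)/\sigma(-n)$ |
| GELU | $\sigma(z/n-n)/\sigma(-n)$ |

All of these except ELU are real analytic on $\mathbb R$.

### 2.3 Universal weight models

**Definition 1.** Let $W\subset\mathbb R^v$. The weight model $(F,W)$ is *universal on $L^p(\mu)$* if, for every compact $K\subset L^p(\mu)$, the functions (1) with $k\ge1$, $a_l,b_l\in\mathbb R$ and $w_l\in W$ are dense in $C(K,\mathbb R)$ for the uniform norm.

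## 3 Universal approximation

### 3.1 Main result

**Theorem 2.** *Assume $H_1$. Let $F$ be a $\sigma$-network, in one of the following cases:*

- *(a) $\sigma$ is tanh or the logistic function, $F$ has type $(u+1,1)$, and $p=\infty$;*
- *(b) $\sigma$ satisfies $H_2$, $F$ has type $(u+2,1)$, and $p=\infty$;*
- *(c) $\sigma$ satisfies $H_2$, $F$ has type $(7u,u+2,1)$, and $1\le p\le\infty$.*

*Then $(F,\mathbb R^v)$ is universal on $L^p(\mu)$. If $\sigma$ is real analytic, then $(F,W)$ is universal on $L^p(\mu)$ for every $W\subset\mathbb R^v$ with nonempty interior.*

### 3.2 Random weight networks

In the next two statements, $F$ and $p$ are as in theorem 2 and $\sigma$ is real analytic.

**Corollary 3.** *Let $w_1,w_2,\dots$ be i.i.d., with a law whose support has nonempty interior. Almost surely, $(F,\{w_1,w_2,\dots\})$ is universal on $L^p(\mu)$.*

**Corollary 4.** *Let $G$ and $G'$ be random elements of a bounded separable subset of $L^p(\mu)$, with different laws. For Lebesgue almost every $w\in\mathbb R^v$, the real variables $\langle F(w,\cdot),G\rangle$ and $\langle F(w,\cdot),G'\rangle$ have different laws.*

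### 3.3 Discussion

Take (2) with $\sigma=\tanh$, and let $W$ be any closed ball of positive radius. This weight model satisfies the requirements of the consistency theorem of Rossi and Conan-Guez (2005). Its weight functions form a compact set, so their density assumption fails. By theorem 2, the model is universal nonetheless. The same $F$ and $W$ serve for every $\mu$ in $H_1$, every compact set of bounded inputs, every continuous target and every precision.

Corollary 4 is a Cramér–Wold theorem. Cuesta-Albertos et al. (2007) show, under a moment condition, that one random projection separates two laws on a Hilbert space when the direction follows a nondegenerate, hence infinite dimensional, Gaussian law. For uniformly bounded continuous random curves, corollary 4 shows that a direction generated by nine random numbers is enough.

The proof borrows three ideas. Boshernitzan (1986) obtained a universal formula by integrating a sharply peaked periodic kernel against $\cos(e^t)$, and our combs follow this pattern. Yarotsky (2021) obtains independent phases on a grid from an analytic neuron with a small slope. Passing from a small set of parameters to all parameters by analyticity is due to Bierens (1990) and Stinchcombe and White (1998).

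Real tanh networks of fixed size cannot carry out the first two constructions, since they change sign a bounded number of times on a segment. What we add is that the constructions may be carried out with complex parameters, because the width of the functional layer is unrestricted. Case (a) also needs an economy: one neuron both cancels the oscillation of all the peaks and sets their phases. Case (c) needs a way of smoothing the input from within the weight network.

## 4 Weight models that are not universal

In this section $Z=[0,1]^u$, $\mu$ is Lebesgue measure, and weight functions are integrable.

**Definition 5.** The model $(F,W)$ is *deficient* if there are a smooth function $f_0$ and an integer $d$ with the following property. For every integer $s\ge0$, there is a compact $K\subset C^s(Z)$ on which $g\mapsto\langle f_0,g\rangle^d$ is not a uniform limit of finite sums $\sum_l\psi_l(\langle F(w_l,\cdot),g\rangle)$, with $\psi_l$ continuous and $w_l\in W$.

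A deficient model is not universal on any $L^p(\mu)$, whatever $T$ is.

### 4.1 Semialgebraic models

A function is *semialgebraic* if its graph is defined by a Boolean combination of finitely many polynomial sign conditions.

**Theorem 6.** *If $F:W\times Z\to\mathbb R$ is semialgebraic, then $(F,W)$ is deficient.*

This covers networks of any fixed architecture with ReLU, leaky ReLU, threshold or softsign activations. It also covers splines of fixed degree with a bounded number of free knots.

### 4.2 Small networks

**Theorem 7.** *Let $\sigma$ be continuous and let $F$ be a $\sigma$-network of type $(n_1,\dots,n_L)$. Then $(F,\mathbb R^v)$ is deficient in each of the following cases:*

- *(a) $n_1<u$;*
- *(b) $u\ge2$ and $L=1$;*
- *(c) $u=L=n_1=1$ and $\sigma=\tanh$.*

*In particular, every tanh network with at most $u$ hidden neurons is deficient.*

### 4.3 Discussion

By theorems 2 and 7, the smallest tanh weight network that is universal on $L^\infty([0,1]^u)$ has $u+1$ or $u+2$ hidden neurons. For $u\ge2$, the smallest possible number of hidden layers is exactly two.

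Cheng et al. (2026) show that the networks in cases (a) and (b) of theorem 7 do not form dense families. We need more than this, since theorem 2 shows that a family can be universal without being dense. Likewise, Yarotsky (2023) finds polynomial relations between the values of certain fixed networks on arithmetic progressions. Point values are not integrals against input functions, so we need relations with smooth kernels instead.

These negative results concern the one hidden layer model (1). Additional numerical layers can add up the integrals computed by several functional neurons, which removes the restriction on the weight functions.

## 5 Conclusion

The weight networks of a functional perceptron do not have to be universal approximators for the perceptron to be one. Three tanh neurons are enough for bounded curves, whereas no fixed number of ReLU neurons is.

The results are qualitative: we do not bound $k$ or the output coefficients. We also do not decide between $u+1$ and $u+2$ neurons. For $u=1$, we do not know whether a tanh weight network with one hidden layer of some fixed width can be universal.

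## 6 Proofs

### 6.1 Proof of theorem 2 and of its corollaries

Let $K$ be a closed, bounded and separable subset of $L^p(\mu)$, and let $\nu$ be a finite signed Borel measure on $K$. We call a bounded Borel function $\ell:K\to\mathbb C$ *null* if

$$
\int_K\ell^d\,d\nu=0\qquad\text{for every integer } d\ge0 .
$$

A bounded complex weight function $f$ is called null if $g\mapsto\langle f,g\rangle$ is null. Everything will follow from the next statement.

**Proposition 8.** *In each case of theorem 2, if $F(w,\cdot)$ is null for all $w\in\mathbb R^v$, then $\nu=0$. If $\sigma$ is real analytic, it suffices that $F(w,\cdot)$ be null for $w$ in a set of positive Lebesgue measure.*

The argument has six parts. Parts 1 and 2 set up the tools. Parts 3, 4 and 5 prove the proposition in cases (a), (b) and (c). Part 6 deduces the theorem and the corollaries.

We use the Lusin–Souslin theorem: a continuous injection between Polish spaces maps Borel sets to Borel sets (Kechris, 1995, Theorem 15.1). Hence $\nu=0$ as soon as its image under such a map is zero.

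**Part 1. Operations on null functions**

**Lemma 9.**

1. *Complex multiples of null functions are null. So are pointwise limits on $K$ of uniformly bounded sequences of null functions.*
2. *Let $D\subset\mathbb C^n$ be a connected open set that meets $\mathbb R^n$. Let $f_w(x)$ be continuous on $D\times Z$ and holomorphic in $w$. If $f_w$ is null for all real $w\in D$, it is null for all $w\in D$.*
3. *Let $\ell_1,\dots,\ell_J$ be bounded real Borel functions on $K$. Suppose that $\sum_k\zeta_k\ell_k$ is null for all $\zeta$ in a subset of $\mathbb C^J$ on which no nonzero polynomial vanishes identically. Then the image of $\nu$ under $(\ell_1,\dots,\ell_J)$ is zero.*

*Proof.* The first point follows from dominated convergence. For the second, $w\mapsto\int\langle f_w,g\rangle^d\,d\nu(g)$ is holomorphic on $D$ and vanishes on a nonempty open subset of $\mathbb R^n$. For the third, each polynomial $\zeta\mapsto\int(\sum_k\zeta_k\ell_k)^d\,d\nu$ is zero. Thus all moments of the image measure vanish, and this measure has compact support. ∎

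If $\sigma$ is real analytic, then $F(\cdot,x)$ extends holomorphically near any real $w$, uniformly in $x\in Z$. So $w\mapsto\int\langle F(w,\cdot),g\rangle^d\,d\nu(g)$ is real analytic on $\mathbb R^v$. If it vanishes on a set of positive measure, it vanishes everywhere. The second assertion of the proposition therefore follows from the first, and we assume from now on that all $F(w,\cdot)$ are null.

Every hidden neuron is preceded and followed by affine maps, which can absorb the constants in $H_2$. Uniform limits on $Z$ of null weight functions are null. Consequently, *the network remains null, for all real parameters, when any of its hidden neurons are replaced by exponential neurons.*

**Part 2. Point values and combs**

In this part $p=\infty$. Let $E$ be the closed linear span of $K$, and let $E_0\subset E$ be countable and dense. Let $\Lambda$ be the set of common Lebesgue points of $\rho$ and of all $\rho g$ with $g\in E_0$. Its complement has measure zero. At a Lebesgue point, a function is given its Lebesgue value.

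For $x\in\Lambda$, the averages of $\rho g$ over balls shrinking to $x$ are linear forms in $g$. Their norms are at most the corresponding averages of $\rho$, and they converge on $E_0$. They therefore converge on $E$ to a linear form $\ell_x$ of norm at most $\rho(x)$.

For nonzero $g\in E_0$, the set

$$
A_g=\{x\in\Lambda:\ |\ell_x(g)|>\rho(x)\|g\|_\infty/2\}\subset Z
$$

has positive Lebesgue measure, so $A_g+\mathbb Q^u$ has full measure. We can thus fix $\varphi\in\mathbb R^u$ such that $\varphi+\mathbb Q^u$ is contained in $\Lambda$ and meets every $A_g$.

The forms $\ell_x$ with $x\in(\varphi+\mathbb Q^u)\cap Z$ separate the points of $E$. Indeed, given $h\ne0$ in $E$, choose $g\in E_0$ with $\|h-g\|_\infty\le\|g\|_\infty/2$. Then $\ell_x(h)\ne0$ for $x\in A_g$.

For an integer $N\ge1$, put

$$
\theta=\theta(x)=2\pi N(x-\varphi),\qquad \xi_k=\varphi+k/N\quad(k\in\mathbb Z^u).
$$

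Let $I$ be the finite set of those $k$ whose cell $\{x:\theta(x)-2\pi k\in[-\pi,\pi)^u\}$ meets $Z$. Every finite subset of $(\varphi+\mathbb Q^u)\cap Z$ lies in $\{\xi_k:k\in I\}$ for some $N$. To obtain $\nu=0$, it is therefore enough to prove, for each $N$, that

$$
\text{the image of }\nu\text{ under }(\ell_{\xi_k})_{k\in I}\text{ is zero.} \tag{3}
$$

We fix $N$ and regard weight functions as functions of $\theta$.

**Lemma 10.** *Let $f_\lambda$, $\lambda\in\mathbb N$, be continuous on $\mathbb R^u$ and null, and let $0<\delta=\delta_\lambda\to0$. Assume that for each $k\in I$:*

1. *$|f_\lambda(2\pi k+\delta z)|\le Ce^{-c|z|^2}+\eta_\lambda$ whenever $\delta z\in[-\pi,\pi]^u$, where $c>0$ and $\eta_\lambda=o(\delta^u)$;*
2. *$f_\lambda(2\pi k+\delta z)\to\zeta_k\Gamma(z)$ for every $z$, where $\Gamma$ is integrable and $\int\Gamma\ne0$.*

*Then $\sum_{k\in I}\zeta_k\ell_{\xi_k}$ is null.*

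*Proof.* Put $\epsilon=\delta/(2\pi N)$, and let $h=\rho g$ with $g\in E_0$. Splitting the integral into cells gives

$$
\epsilon^{-u}\langle f_\lambda,g\rangle=\sum_{k\in I}\int_{\delta z\in[-\pi,\pi)^u}f_\lambda(2\pi k+\delta z)\,h(\xi_k+\epsilon z)\,dz .
$$

Replacing $h(\xi_k+\epsilon z)$ by $h(\xi_k)$ changes the $k$-th term by at most

$$
C\int e^{-c|z|^2}\,|h(\xi_k+\epsilon z)-h(\xi_k)|\,dz+O(\eta_\lambda\delta^{-u}).
$$

This tends to zero because $\xi_k$ is a Lebesgue point of $h$ (Stein and Weiss, 1971, Chapter I, Theorem 1.25). The two assumptions then give

$$
\epsilon^{-u}\langle f_\lambda,g\rangle\longrightarrow\Big(\int\Gamma\Big)\sum_{k\in I}\zeta_k\ell_{\xi_k}(g).
$$

The same estimate with $h=\rho$ shows that $\epsilon^{-u}\int|f_\lambda|\,d\mu$ is bounded. The convergence thus extends from $E_0$ to $E$ and is bounded on $K$. Lemma 9(1) concludes. ∎

**Part 3. Case (a)**

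Since $1/(1+e^z)=(1-\tanh(z/2))/2$, tanh and logistic networks compute the same functions. By part 1,

$$
\exp\Big(c+c_0\,e^{a_0\cdot x+b_0}+\sum_{j=1}^u\frac{c_j}{1+e^{a_j\cdot x+b_j}}\Big) \tag{4}
$$

is null for all real parameters. Consider the complex parameters such that $\operatorname{Re}(a_j\cdot x+b_j)<0$ for all $x\in Z$ and $1\le j\le u$. They form a convex open set that contains real points. By lemma 9(2), (4) is null on this whole set.

Fix positive numbers $\alpha_1,\dots,\alpha_u$ that are linearly independent over $\mathbb Q$. Put

$$
J=|I|,\qquad R=\lambda^J,\qquad \delta=\frac1{R\sqrt\lambda}.
$$

For $\tau\in[0,R]$, to be chosen below, define

$$
q_j=R\alpha_j(1-e^{i\theta_j}),\qquad
\chi(\theta)=\lambda(\lambda R+\tau)\,e^{\alpha\cdot\theta/\lambda},\qquad
f_\lambda=\exp\Big(-\lambda\sum_{j=1}^u\frac{q_j}{1+q_j}-i\chi\Big).
$$

With $r_j=R\alpha_j/(1+R\alpha_j)\in(0,1)$, we have

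$$
\frac{q_j}{1+q_j}=1-\frac{1-r_j}{1+\exp(i\theta_j+i\pi+\log r_j)} .
$$

So $f_\lambda$ has the form (4) with admissible parameters, and it is null. We check the assumptions of lemma 10 at $\theta=2\pi k+\delta z$.

*Domination.* Since $\operatorname{Re}q_j\ge0$,

$$
\operatorname{Re}\frac{q_j}{1+q_j}
=\frac{\operatorname{Re}q_j+|q_j|^2}{1+2\operatorname{Re}q_j+|q_j|^2}
\ge\frac{|q_j|^2}{1+2|q_j|^2}\ge\frac{\min(|q_j|^2,1)}3 .
$$

For $|\delta z_j|\le\pi$, we also have $|q_j|\ge2\alpha_j|z_j|/(\pi\sqrt\lambda)$. As $\chi$ is real, it follows that $|f_\lambda|\le e^{-c|z|^2}+e^{-\lambda/3}$ for some $c>0$. Since $\delta$ is a fixed power of $\lambda$, we have $e^{-\lambda/3}=o(\delta^u)$.

*Shape of the peaks.* Fix $z$. Then $q_j=-i\alpha_jz_j/\sqrt\lambda+O(1/(R\lambda))$, and therefore

$$
-\lambda\frac{q_j}{1+q_j}=-\lambda q_j+\lambda q_j^2+O(\lambda|q_j|^3)
=i\sqrt\lambda\,\alpha_jz_j-\alpha_j^2z_j^2+o(1).
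$$

Moreover $(\lambda R+\tau)\delta=\sqrt\lambda\,(1+O(1/\lambda))$, so that, uniformly in $\tau$,

$$
\chi(2\pi k+\delta z)-\chi(2\pi k)=\sqrt\lambda\,(\alpha\cdot z)(1+O(1/\lambda)).
$$

The terms of order $\sqrt\lambda$ cancel in $f_\lambda$. We obtain

$$
f_\lambda(2\pi k+\delta z)=e^{-i\chi(2\pi k)}\big(\Gamma(z)+o(1)\big),\qquad
\Gamma(z)=\exp\Big(-\sum_j\alpha_j^2z_j^2\Big).
$$

*Phases.* Let $n\in\mathbb Z^I$ be nonzero, and put $S_n(t)=\sum_kn_ke^{2\pi t\,\alpha\cdot k}$. The $J$ numbers $\alpha\cdot k$ are distinct. By the Vandermonde determinant, $S_n$ vanishes to order at most $J-1$ at zero. Hence $|S_n(1/\lambda)|\ge c_n\lambda^{1-J}$ for large $\lambda$, with $c_n>0$, and

$$
\Big|\frac1R\int_0^R\exp\Big(-i\sum_kn_k\chi(2\pi k)\Big)d\tau\Big|
\le\frac{2}{R\lambda\,|S_n(1/\lambda)|}\le\frac{2}{c_n\lambda^2}.
$$

By Weyl's criterion, when $\tau$ is uniform on $[0,R]$, the law of $(e^{-i\chi(2\pi k)})_{k\in I}$ converges to the uniform law on the torus $\{\zeta:|\zeta_k|=1\text{ for all }k\}$. For any $\zeta$ in this torus, we can therefore choose $\tau=\tau_\lambda$ so that the vector converges to $\zeta$.

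By lemma 10, $\sum_k\zeta_k\ell_{\xi_k}$ is null for every $\zeta$ in the torus. No nonzero polynomial vanishes on the whole torus, so lemma 9(3) gives (3).

**Part 4. Case (b)**

By part 1, all exponential networks of type $(u+2,1)$ with real parameters are null. They are entire in their parameters, so they are null for complex parameters too.

Choose $\beta\in\mathbb R^u$ such that $e^{\beta_1},\dots,e^{\beta_u}$ are algebraically independent over $\mathbb Q$. For $t\in\mathbb R$, the function

$$
f_\lambda=\exp\Big(\lambda\Big(\sum_{j=1}^ue^{i\theta_j}+e^{-i(\theta_1+\dots+\theta_u)}-u-1\Big)+t\,e^{\beta\cdot\theta/(2\pi)}\Big)
$$

is null. Take $\delta=\lambda^{-1/2}$. On the cells indexed by $I$, we have $|f_\lambda|\le C\exp(-\lambda\sum_j(1-\cos\theta_j))$, which gives the first assumption of lemma 10. A Taylor expansion gives the second, with

$$
\Gamma(z)=\exp\Big(-\tfrac12|z|^2-\tfrac12(z_1+\dots+z_u)^2\Big),\qquad
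\zeta_k=\exp(t\,e^{\beta\cdot k}).
$$

The numbers $e^{\beta\cdot k}$ are linearly independent over $\mathbb Q$. Distinct monomials in $\zeta$ are therefore distinct exponential functions of $t$, and these are linearly independent. So no nonzero polynomial vanishes on the curve $t\mapsto\zeta$. Lemmas 10 and 9(3) give (3).

**Part 5. Case (c)**

As in part 4, all exponential networks of type $(7u,u+2,1)$ with complex parameters are null. We use the first layer to smooth the input.

Fix numbers $\omega_{jl}$ ($1\le j\le u$, $1\le l\le3$) that are linearly independent over $\mathbb Q$. Define $y^t:\mathbb R^u\to\mathbb R^u$ by

$$
y^t_j(x)=x_j+\sum_{l=1}^3\cos(t\,\omega_{jl}\,x_1).
$$

Each cosine is a combination of two complex exponentials, and $x_j$ is the uniform limit on $Z$ of $(e^{\epsilon x_j}-1)/\epsilon$. This uses $7u$ neurons. Hence $f\circ y^t$ is null for every real exponential network $f$ of type $(u+2,1)$.

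Let $m$ be the density of $(\sum_l\cos\vartheta_{jl})_{j\le u}$, where the $\vartheta_{jl}$ are independent uniform angles. The density of one cosine belongs to $L^{3/2}$, so its threefold convolution is bounded by Young's inequality. Thus $m$ is bounded.

Put $Z'=Z+[-3,3]^u$. The map $Sg=m*(\rho g)$ is a bounded operator from $L^p(\mu)$ to $L^\infty(Z',dy)$. It is injective, because the Fourier transform of $m$ is analytic and not identically zero, hence nonzero almost everywhere.

The function $(x,\vartheta)\mapsto f\big((x_j+\sum_l\cos\vartheta_{jl})_j\big)$ is a uniform limit of trigonometric polynomials in $\vartheta$ with coefficients continuous on $Z$. Substitute $\vartheta=t\omega x_1$. Each nonconstant term has a nonzero frequency, so its integral against $\rho g$ tends to zero by the Riemann–Lebesgue lemma. Consequently, boundedly on $K$,

$$
\langle f\circ y^t,g\rangle\xrightarrow[t\to\infty]{}\iint f(x+s)\,m(s)\,g(x)\,ds\,d\mu(x)=\int_{Z'}f\,Sg\,dy .
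$$

Every such $f$ is therefore null for the image of $\nu$ under $S$. This image is a measure on the closure of $S(K)$, a closed, bounded and separable subset of $L^\infty(Z',dy)$. By case (b) with $\sigma=\exp$, it is zero. Since $S$ is continuous and injective, $\nu=0$. This proves proposition 8. ∎

**Part 6. Conclusion**

We use Proposition 3.11 of Pinkus (1999): if $T$ is continuous and not a polynomial, and $\Sigma\subset\mathbb R$ has a finite accumulation point, then the functions $z\mapsto T(sz+b)$ with $s\in\Sigma$ and $b\in\mathbb R$ span a dense subspace of $C(\mathbb R)$, for uniform convergence on compact sets.

Let $K$ be compact and let $\nu$ annihilate all the functions (1) with $w_l\in W$. Let $w$ be an interior point of $W$. For $s$ close to 1, rescaling the output layer realizes $sF(w,\cdot)$ with parameters in $W$. The image of $\nu$ under $g\mapsto\langle F(w,\cdot),g\rangle$ thus annihilates $T(sz+b)$ for these $s$ and all $b$, so it is zero. Hence $F(w,\cdot)$ is null on the interior of $W$. Proposition 8 gives $\nu=0$, and theorem 2 follows from the Hahn–Banach and Riesz theorems.

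In corollary 3, the sequence $(w_l)$ is almost surely dense in the support of its law. Since $w\mapsto F(w,\cdot)$ is continuous for the uniform norm, the sequence and the support generate the same closed subspace of each $C(K,\mathbb R)$.

For corollary 4, let $\nu$ be the difference of the two laws. If the projections had equal laws for a set of $w$ of positive measure, proposition 8 would give $\nu=0$. ∎

### 6.2 A criterion for deficiency

The next lemma adapts the necessity argument of Vostrecov and Kreines to smooth inputs.

**Lemma 11.** *Let $M\in C_c^\infty((0,1)^{ud})$ and*

$$
\Phi(f)=\int M(x^1,\dots,x^d)\,f(x^1)\cdots f(x^d)\,dx^1\cdots dx^d .
$$

*If $\Phi(F(w,\cdot))=0$ for all $w\in W$ and $\Phi(f_0)\ne0$ for some smooth $f_0$, then $(F,W)$ is deficient. Such an $f_0$ exists whenever $M$ is nonzero and supported in a product of $d$ pairwise disjoint open balls.*

*Proof.* Let $(e_n)_{n\ge1}$ be the real trigonometric orthonormal basis of $L^2(Z)$, ordered by increasing frequency, so that $\|e_n\|_{C^s}=O(n^s)$. Put $r_n=n^{-s-2}$ and

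$$
g_t=\sum_nt_nr_ne_n,\qquad t\in[-1,1]^{\mathbb N}.
$$

These functions form a compact subset $K$ of $C^s(Z)$.

Expand $M=\sum_\gamma m_\gamma\,e_{\gamma_1}\otimes\dots\otimes e_{\gamma_d}$ and put $r_\gamma=r_{\gamma_1}\cdots r_{\gamma_d}$. The coefficients of $M$ decay faster than any power, so $\sum_\gamma|m_\gamma|/r_\gamma<\infty$.

Let $\Pi$ be the product of copies of a smooth probability density with compact support in $(-1,1)$. The signed measures $\Pi_\gamma=(-1)^d\partial_{t_{\gamma_1}}\cdots\partial_{t_{\gamma_d}}\Pi$ have total variation bounded independently of $\gamma$. Let $\nu$ be the image under $t\mapsto g_t$ of the finite signed measure $\sum_\gamma(m_\gamma/r_\gamma)\Pi_\gamma$.

For integrable $f$ and smooth $\psi$, integration by parts gives

$$
\int\psi(\langle f,g\rangle)\,d\nu(g)
=\sum_\gamma m_\gamma\prod_{j=1}^d\langle f,e_{\gamma_j}\rangle\int\psi^{(d)}(\langle f,g_t\rangle)\,d\Pi
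=\Phi(f)\int\psi^{(d)}(\langle f,g_t\rangle)\,d\Pi .
$$

For $f=F(w,\cdot)$ the left side is zero, and this extends to continuous $\psi$ by uniform approximation. For $f=f_0$ and $\psi(z)=z^d$, it equals $d!\,\Phi(f_0)\ne0$. This proves deficiency.

For the last assertion, choose smooth $f_j$ supported in the $j$-th ball with $\int M\,f_1\otimes\dots\otimes f_d\ne0$, and take $f_0=\sum_jf_j$. ∎

### 6.3 Proof of theorem 6

**Part 1. An equation of bounded degree**

We first find an integer $D$ with the following property. For each $f=F(w,\cdot)$, there are polynomials $P(x,y)$ and $Q(x)\not\equiv0$, of degree at most $D$, such that on $O_f=\{x\in(0,1)^u:Q(x)\ne0\}$,

$$
f\text{ is analytic},\qquad P(x,f(x))=0,\qquad P_y(x,f(x))\ne0. \tag{5}
$$

The graph of $f$ is defined by the signs of a bounded number of polynomials in $(x,y)$ of bounded degree. Let $P$ be the product of the distinct irreducible factors of those that are not identically zero. The graph has empty interior, so $P$ vanishes on it. It projects onto $Z$, so $P$ involves $y$. Let $Q$ be the resultant of $P$ and $P_y$ with respect to $y$. It is nonzero because $P$ is square-free.

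If $x\in O_f$, then $P_y(x,f(x))\ne0$. Near this point, the zero set of $P$ is an analytic graph along which exactly one irreducible factor vanishes. All the defining signs are locally constant along it, so it coincides locally with the graph of $f$. This proves (5).

**Part 2. Elimination of the parameters**

We use a dimension count in the manner of Lipshitz (1988). Let $\kappa$ be the dimension of the space of polynomials in $(x,y)$ of degree at most $D$, and let $d=\kappa+1$. Treating the coefficients of $P$ as variables, consider

$$
\mathcal S=\{(P,x^1,y^1,\dots,x^d,y^d):\ P(x^j,y^j)=0\ne P_y(x^j,y^j)\text{ for all }j\}.
$$

This is a semialgebraic manifold of dimension $\kappa+ud$. Its Zariski closure has the same dimension (Bochnak et al., 1998, Section 2.8). By the growth of the Hilbert function, polynomials of degree $O(n)$ restrict on $\mathcal S$ to a space of dimension $O(n^{\kappa+ud})$.

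Let $\partial$ denote differentiation in the first coordinate of $x$. By (5), $\partial f=-\partial P/P_y$. By induction,

$$
\partial^kf=\frac{R_k(P,x,f)}{P_y(x,f)^{2k}}\quad\text{on }O_f,
$$

where $R_k$ is a polynomial of degree $O(k+1)$ that does not depend on $f$.

Write $X=(x^1,\dots,x^d)$. For $\alpha\in\{0,\dots,n\}^{ud}$ and $\beta\in\{0,\dots,n\}^d$, the polynomial

$$
X^\alpha\prod_{j=1}^dR_{\beta_j}(P,x^j,y^j)\,P_y(x^j,y^j)^{2(n-\beta_j)}
$$

has degree $O(n)$. There are $(n+1)^{ud+\kappa+1}$ such polynomials. For large $n$, they therefore satisfy a nontrivial linear relation on $\mathcal S$, with constant coefficients $c_{\alpha\beta}$.

Dividing this relation by $\prod_jP_y(x^j,y^j)^{2n}$ shows that the nonzero operator

$$
\mathcal L=\sum_{\alpha,\beta}c_{\alpha\beta}\,X^\alpha\,\partial_1^{\beta_1}\cdots\partial_d^{\beta_d}
$$

annihilates $f(x^1)\cdots f(x^d)$ on $O_f^d$, for every weight function $f$. Here $\partial_j$ acts on $x^j$.

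**Part 3. Avoiding the singular set**

Choose points $z_1,\dots,z_q\in(0,1)^u$ that are unisolvent for polynomials in $x$ of degree at most $D$. Unisolvence is an open condition. There are thus disjoint open balls $B_l\ni z_l$ in $(0,1)^u$ such that no nonzero polynomial of degree at most $D$ has a zero in each of them. For every weight function $f$, some $B_l$ is then contained in $O_f$.

Choose $d$ disjoint open balls in each $B_l$. Since $\mathcal L$ is a nonzero operator with polynomial coefficients, there is a test function $\phi_l$, supported in their product, such that $M_l=\mathcal L^*\phi_l\ne0$. If $B_l\subset O_f$, integration by parts gives $\int M_l\,f^{\otimes d}=0$. Lemma 11 therefore applies to $M=M_1\otimes\dots\otimes M_q$, in degree $qd$. ∎

### 6.4 Proof of theorem 7

In cases (a) and (b), we find a nonzero differential operator $\Delta$ with constant coefficients that annihilates $f^{\otimes d}$, as a distribution, for every weight function $f$. Such operators are injective on test functions, as the Fourier transform shows. Lemma 11 then applies to $M=\Delta^*\phi$, where $\phi\ne0$ is supported in a product of disjoint balls.

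**(a)** Each $f$ is constant along some direction $e\ne0$. Take $d=u$ and $\Delta=\det(\partial/\partial x^j_l)_{j,l\le u}$. For a square matrix $\Xi$, we have $\det(\Xi)\,e=\operatorname{adj}(\Xi)\,\Xi e$. Hence $\Delta$ belongs to the ideal generated by the operators $e\cdot\nabla_{x^j}$, each of which annihilates $f^{\otimes d}$.

**(b)** Each $f$ is a sum of $n_1$ ridge functions. Each of these is constant along some nonzero direction in the plane of the first two coordinates. Take $d=n_1+1$ and

$$
\Delta=\prod_{j<k}\Big(\frac{\partial^2}{\partial x^j_1\,\partial x^k_2}-\frac{\partial^2}{\partial x^j_2\,\partial x^k_1}\Big).
$$

In each term of the expansion of $f^{\otimes d}$, the same ridge function occurs in two positions $j<k$. The corresponding factor of $\Delta$ annihilates this term, by the argument used for (a).

**(c)** Let $f(x)=A\tanh(ax+b)+B$, and let $x_1+x_2=x_3+x_4=y$. Write $f_j=f(x_j)$, and put

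$$
s=f_1+f_2,\quad r=f_1f_2,\qquad s'=f_3+f_4,\quad r'=f_3f_4 .
$$

The addition formula gives two expressions for $\tanh(ay+2b)$. Equating them and multiplying by $A^3$ yields

$$
(s-2B)(A^2+r'-Bs'+B^2)=(s'-2B)(A^2+r-Bs+B^2),
$$

that is,

$$
sr'-s'r=2B(r'-r)+(A^2-B^2)(s'-s). \tag{6}
$$

Choose nonzero test functions $\phi,\phi_1,\phi_3$ supported within $1/100$ of $1$, $1/5$ and $2/5$ respectively, with $\int\phi_1=\int\phi_3=0$. The points $x_1,\dots,x_4$ then range over four disjoint intervals. For any integrable $f$, define

$$
\Phi(f)=\int\phi(y)\,\phi_1(x_1)\,\phi_3(x_3)\,(sr'-s'r)\,dy\,dx_1\,dx_3 .
$$

Each monomial of $sr'-s'r$ involves three of the four points, and any three of them form a linear coordinate system. So $\Phi$ has the form required in lemma 11, with $d=3$.

Each of $r,r',s,s'$ is independent of either $x_1$ or $x_3$ for fixed $y$. By (6), $\Phi$ therefore vanishes on all the weight functions. On the other hand, if $f$ vanishes on the interval of $x_4$, then $sr'-s'r=-f_1f_2f_3$. The restrictions of $f$ to the other three intervals can be chosen independently, so $\Phi(f_0)\ne0$ for some smooth $f_0$. Lemma 11 applies.

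Finally, a network with at most $u$ hidden neurons either has $n_1<u$ or has type $(u)$. For $\sigma=\tanh$, it thus falls under (a), (b) or (c). ∎
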